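# Dimension-Free Convergence for Minimax Optimization Problems under Spectral Normalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial training is commonly stabilized by spectral normalization, which confines the players to balls of the operator norm. Standard convergence guarantees need an inner product or a strongly convex regularizer, and on such balls either one costs a power of the dimension. We show that this cost is avoidable. A convex-concave problem that is $L$-smooth in the operator norm can be solved to accuracy $\epsilon$ with $\widetilde O((L/\epsilon)^5)$ gradient evaluations, whatever the number and size of the matrices. The theorem extends to infinite-dimensional spaces of operators and continuous functions. It also allows a third variable ranging over probability measures of relative entropy at most $H$, at the price of a factor $H$, which we prove necessary for deterministic methods. The main tool is a matrix preconditioner whose regret is bounded by the empirical Rademacher complexity of the gradients, with no dimensional factor. As an application, we determine which of the nine classical induced matrix norms admit a dimension-free rate.

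## 1 Introduction

Generative adversarial networks (GANs) and unsupervised domain adaptations (UDAs) are trained by solving minimax problems (Goodfellow et al., 2014; Ganin and Lempitsky, 2015). Such training is usually stabilized by bounding a norm of the weights. Spectral normalization, for example, bounds the operator norm of every weight matrix (Miyato et al., 2018).

Furuya, Okuda, Suetake and Sawada (2023) placed GANs and UDAs in one infinite-dimensional framework with three variables: a predictor, a distribution and a critic. They proved convergence of gradient methods and interpreted stabilization techniques as ways to meet the hypotheses. Their theorems measure size and smoothness by inner products. The norms that normalization controls are not of this kind, and passing to an inner product introduces the dimension (Section 6.3).

We ask whether convergence holds in the normalized norm itself, at a rate independent of the dimension. For convex-concave problems the answer is positive. The proof has two parts. First, when the minimizing player moves slowly, its gradient is almost an affine function of the critic's best responses. The noncommutative Grothendieck inequality then forces cancellation in random signed sums of these gradients. Second, we construct an online method that converts such cancellation into small regret. This step is the main difficulty, because the regret bounds of the usual matrix preconditioners do not detect the cancellation.

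**Contributions**

- **(A)** We give an online method on operator-norm balls whose regret after $k$ rounds is $O(\log k)\,\mathbb E\|\sum_t\pm G_t\|_1$, where $G_t$ are the observed gradients and $\|\cdot\|_1$ is the nuclear norm (Section 5.1).
- **(B)** We solve the three-variable convex-concave problem in the operator norm with $\widetilde O(H(L/\epsilon)^5)$ queries. The coupling need not be bilinear, and the dimension does not enter even through a logarithm (Section 5.2).
- **(C)** We prove a deterministic lower bound $\Omega(HL/\epsilon)$ and classify the classical weight normalizations by whether they admit a dimension-free rate (Sections 5.3 and 6).

## 2 Related Work

Mirror prox solves smooth convex-concave problems with $O(L\Theta/\epsilon)$ queries, where $\Theta$ is the range of a strongly convex regularizer (Nemirovski, 2004). On the $n$-dimensional cube every such regularizer has $\Theta=\Omega(n)$ (Sidford and Tian, 2018). Restricting to diagonal matrices gives the same obstruction for the operator norm. For minimization, the conditional gradient method avoids it and is nearly optimal on operator-norm balls (Guzmán and Nemirovski, 2015).

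Sherman (2017) circumvented the obstruction for bilinear box-simplex games. Jambulapati and Tian (2023) sharpened this result and treated bilinear box-spectraplex games, where the matrix player is bounded in trace. Both use absolute values of the payoff coefficients in addition to gradients. Ene, Nguyen and Vladu (2021) adapt to an unknown but fixed diagonal inner product, and Zhai et al. (2026) study orthogonalized updates for minimax problems. We know of no published dimension-free bound for general smooth games between two players normalized in the operator norm.

Our online method belongs to the AdaGrad family (Duchi, Hazan and Singer, 2011). Its matrix members include Shampoo (Gupta, Koren and Singer, 2018) and one-sided variants (Xie et al., 2025). The closest result to (A) is due to Foster, Rakhlin and Sridharan (2017). They bound regret by the empirical Rademacher complexity using martingale-transform (UMD) constants, which grow with the dimension for the nuclear norm.

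Our lower bound uses a resisting oracle (Nemirovski and Yudin, 1983) and the vertex argument of Beck and Fiala (1981). Kornowski and Shamir (2025) prove other lower bounds for matrix games on the simplex.

## 3 Preliminary

Let $X$ be a compact metric space. We equip $\mathcal C(X)$ with the supremum norm and the probability measures $\mathcal P(X)$ with the dual (total variation) norm. Let $\mathbb S^n$ be the space of real symmetric $n\times n$ matrices, with operator norm $\|\cdot\|$, nuclear norm $\|\cdot\|_1$ and pairing $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. We write $A_+$ for the positive part of $A\in\mathbb S^n$.

**Definition 1 (Spectral spaces).** A real normed space $E$ is *spectral* if, for every compact $S\subset E$ and $\zeta>0$, there are an integer $n$ and linear contractions $r:E\to\mathbb S^n$ and $\iota:\mathbb S^n\to E$ with $\|\iota r\psi-\psi\|\le\zeta$ for all $\psi\in S$.

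Examples include tuples of matrices normed by their largest operator norm, compact operators, and $\mathcal C(X)$ (Proposition 12).

**Square-function norm.** For $G=(G_1,\dots,G_k)$ in $\mathbb S^n$, set

$$\sigma(G)=\max\Big\{\sum_t\langle G_t,W_t\rangle:\ W_t\in\mathbb S^n,\ \sum_tW_t^2\preceq I\Big\}.$$

This is a norm on tuples, and it does not decrease when an entry is appended. Feasible tuples satisfy $\|W_t\|\le1$ and $\|\sum_tW_t\|\le\sqrt k$, so

$$\sigma(G)\le\sum_t\|G_t\|_1,\qquad \sigma(A,\dots,A)\le\sqrt k\,\|A\|_1.\tag{1}$$

The constraint is convex and strictly feasible. Hence a maximizer $W$ has a Lagrange multiplier $P\succeq0$ such that

$$\sum_t\langle G_t,V_t\rangle+\frac12\operatorname{tr}P\Big(I-\sum_tV_t^2\Big)\le\sigma(G)\quad\text{for all }V_1,\dots,V_k\in\mathbb S^n.\tag{2}$$

Stationarity and complementary slackness give

$$G_t=\tfrac12(PW_t+W_tP),\qquad \Big(\sum_tW_t^2\Big)P=P.\tag{3}$$

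**Definition 2 (Modulus).** Fix any such pair $(W,P)$. The *modulus* of $G$ is

$$\Pi=\sum_tW_tG_t=\frac12\Big(P+\sum_tW_tPW_t\Big).$$

Thus $0\preceq P\preceq2\Pi$ and $\operatorname{tr}\Pi=\operatorname{tr}P=\sigma(G)$. The modulus is found by a semidefinite program.

Throughout, $\varepsilon_t$ are independent random signs and $\xi_t$ are independent standard Gaussians. We use the noncommutative Khintchine and Grothendieck inequalities in the following form.

**Lemma 3.**

(i) $\sigma(G)\le\sqrt3\,\mathbb E\|\sum_t\varepsilon_tG_t\|_1$ and $\mathbb E\|\sum_t\xi_tG_t\|_1\le\sigma(G)$.

(ii) If $J:\mathbb S^{n'}\to\mathbb S^n$ is linear and $\|Jw\|_1\le L\|w\|$ for all $w$, then $\sigma(Jw_1,\dots,Jw_k)\le4L\|\sum_tw_t^2\|^{1/2}$.

*Proof.* See Appendix A. ∎

## 4 Problem Setting

Let $S_1,S_2$ be nonempty compact convex subsets of the unit balls of normed spaces $E_1,E_2$. Let $S'\subset\mathcal P(X)$ be nonempty, convex and weakly compact. We consider

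$$\min_{(\psi,\mu)\in S_1\times S'}\ \max_{\varphi\in S_2}\ \mathcal K(\psi,\mu,\varphi).$$

For $E_1=E_2=\mathcal C(X)$ this is the formulation of Furuya et al. (2023), with predictor $\psi$, distribution $\mu$ and critic $\varphi$. Taking $E_1=\{0\}$ gives a GAN, and taking $S'$ to be a point gives a game between two normalized players.

We write $z=(\psi,\mu)$ and measure accuracy by

$$\operatorname{Gap}(\hat z,\hat\varphi)=\sup_{\varphi\in S_2}\mathcal K(\hat z,\varphi)-\inf_{z\in S_1\times S'}\mathcal K(z,\hat\varphi).$$

The gap dominates the distance from $\mathcal K(\hat z,\hat\varphi)$ to the minimax value, which is the quantity bounded by Furuya et al. A *query* returns the differentials of $\mathcal K$ at one point. As in their work, explicit convex subproblems over the constraint sets are solved exactly.

## 5 Minimax Analysis

Section 5.1 treats one player facing arbitrary gradients. Section 5.2 applies the result to the minimax problem, and Section 5.3 gives lower bounds.

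### 5.1 Online setting

Fix $k\ge2$ and put $\ell=\lceil\log_2(k+1)\rceil$. For an integer $t\ge1$, let $t^-$ be $t$ minus the largest power of two dividing $t$.

**Definition 4 (Modulus descent).** Let $S$ be a compact convex subset of the unit ball of $\mathbb S^n$. Choose $a_1\in S$ and set $\Pi_0=D_0=0$. After receiving $G_t$, let $\Pi_t$ be the modulus of $(G_1,\dots,G_t)$ and set

$$D_t=D_{t-1}+\Big(\Pi_t-\big(1+\tfrac1\ell\big)\Pi_{t^-}\Big)_+,$$

$$a_{t+1}\in\operatorname*{argmin}_{a\in S}\Big\{\langle G_t,a\rangle+\frac1\ell\operatorname{tr}D_t(a-a_t)^2\Big\}.$$

The moduli need not increase in the semidefinite order. The matrices $D_t$ provide an increasing majorant, up to a constant factor, whose trace is still small.

**Theorem 5.** For every sequence $G_1,\dots,G_k\in\mathbb S^n$ and every $u\in S$,

$$\sum_{t=1}^k\langle G_t,a_t-u\rangle\le7\ell\,\sigma(G)\le13\ell\;\mathbb E\Big\|\sum_{t=1}^k\varepsilon_tG_t\Big\|_1.$$

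*Proof.* See Appendix B. ∎

The usual one-sided bound is $\operatorname{tr}(\sum_tG_t^2)^{1/2}$. It equals $\sigma(G)$ for commuting matrices but can otherwise be much larger. For $G_t=e_0e_t^\top+e_te_0^\top$ it equals $k+\sqrt k$, whereas $\|\sum_t\varepsilon_tG_t\|_1=2\sqrt k$. These gradients already occur in a bilinear game of norm at most $2$, whose operator keeps the off-diagonal entries of row and column $0$. The one-sided bound is therefore insufficient for our purpose.

### 5.2 Convex-concave setting

Let $\Omega=\{\|\psi\|\le2\}\times S'\times\{\|\varphi\|\le2\}$, with distances measured by the largest of the three norms.

**Assumption 6.** The function $\mathcal K:\Omega\to\mathbb R$ is convex in $(\psi,\mu)$ and concave in $\varphi$.

**Assumption 7.** At each $p\in\Omega$, the Gâteaux differentials in $(\psi,\mu)$ and in $\varphi$, along segments in $\Omega$, are represented by $(N_p,\Phi_p)\in E_1^*\times\mathcal C(X)$ and $\Lambda_p\in E_2^*$. All three have norm at most $L$, and the maps $p\mapsto N_p$ and $p\mapsto\Lambda_p$ are $L$-Lipschitz.

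**Assumption 8.** There are $\mu_0\in\mathcal P(X)$ and $H\ge1$ with $\mathrm{KL}(\mu|\mu_0)\le H$ for all $\mu\in S'$.

We define the method for $E_1=\mathbb S^n$ and $E_2=\mathbb S^{n'}$. General spectral spaces reduce to this case.

**Definition 9.** Fix positive integers $M,m$ and $k\ge2$, and choose $z^0\in S_1\times S'$. In phase $i=1,\dots,M$, put $\gamma_i=2/(i+1)$ and restart modulus descent on $S_1$. For $t=1,\dots,k$, do the following.

1. Let $\nu_t$ minimize $\frac1L\sqrt{H/k}\sum_{s<t}\int\Phi_s\,d\nu+\mathrm{KL}(\nu|\mu_0)$ over $\nu\in S'$.
2. Put $v_t=(a_t,\nu_t)$ and $z_t=(1-\gamma_i)z^{i-1}+\gamma_iv_t$.
3. Obtain $\varphi_t$ by $m$ conditional gradient steps for $\max_{S_2}\mathcal K(z_t,\cdot)$, with step sizes $2/(j+2)$ for $j=0,\dots,m-1$.
4. Query $(N_t,\Phi_t)$ at $(z_t,\varphi_t)$, and pass $N_t$ to modulus descent to obtain $a_{t+1}$.

End the phase by setting $z^i=\frac1k\sum_tz_t$ and $\varphi^i=\frac1k\sum_t\varphi_t$. The output is $z^M$ and $\hat\varphi=\frac2{M(M+1)}\sum_ii\,\varphi^i$.

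The main result is the following.

**Theorem 10.** Let Assumptions 6–8 hold.

(i) The method of Definition 9 makes $Mk(m+1)$ queries and satisfies

$$\operatorname{Gap}(z^M,\hat\varphi)\le10^5L\left(\frac{\ell+\sqrt H}{\sqrt k}+\frac{\ell^2}M+\frac Mm\right).$$

(ii) If $E_1,E_2$ are arbitrary spectral spaces and $0<\epsilon\le L/2$, a deterministic method finds a feasible point of gap at most $\epsilon$ with at most

$$C\,H\Big(\frac L\epsilon\Big)^5\log^6\Big(\frac{HL}\epsilon\Big)$$

queries, where $C$ is an absolute constant.

*Proof.* See Appendix C. ∎

### 5.3 Lower bounds

The distribution is the only variable for which Theorem 10 requires more than a norm bound. The next theorem shows that this distinction is real.

**Theorem 11.** Let $R,T\ge1$ be integers, and let $X$ have $d\ge e^{T/R}(T+2)^2$ points. Consider $\min_{\mu\in\mathcal P(X)}\max_{y\in Y}\mathcal K(\mu,y)$ in either of the following cases:

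(i) $Y$ is the unit ball of $\mathcal C(X)$, and $L_0=2R+1$;

(ii) $Y=\mathcal P(X)$ with the total variation norm, and $L_0=R(2R+1)$.

For every deterministic method making fewer than $T$ queries, there is a bilinear $\mathcal K$ with $|\mathcal K(\mu,y)|\le L_0\|\mu\|\|y\|$ on which its output has gap at least $1$.

*Proof.* See Appendix D. ∎

In case (i), Assumption 8 holds with $H=\log d$. For $\epsilon\le L/12$, take $R=\lfloor L/(12\epsilon)\rfloor$, so that $2\epsilon\mathcal K$ satisfies Assumption 7. For large $d$ we may take $T=\lfloor\frac12R\log d\rfloor$. Hence $\Omega(HL/\epsilon)$ queries are necessary.

At fixed accuracy, the dependence on $H$ in Theorem 10 is therefore optimal up to logarithms. The lower bound also has the same order as the box-simplex upper bound of Jambulapati and Tian (2023), which uses a stronger oracle.

## 6 Examples of Normalizations and Objective Functions for GANs and UDAs

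We now identify norms and objectives covered by Section 5.

### 6.1 Normalizations

**Proposition 12.** The following spaces are spectral:

- rectangular matrices with the operator norm;
- finite products of spectral spaces with the maximum norm;
- real Hilbert spaces, and the compact operators on them;
- $\mathcal C(X;\mathbb R^{a\times b})$ with the norm $\sup_x\|\psi(x)\|$, including $\mathcal C(X)$.

*Proof.* See Appendix E. ∎

**Corollary 13.** Let $S'$ be a point, and let $E_1=E_2=\mathbb R^{a\times b}$ carry the induced $\ell_p\to\ell_q$ norm, where $p,q\in\{1,2,\infty\}$. Under Assumptions 6 and 7, a deterministic query bound depending only on $L/\epsilon$ exists if and only if $p\ne\infty$ and $q\ne1$. When it exists, it can be taken polynomial.

*Proof.* See Appendix E. ∎

### 6.2 Objective functions

Let $\nu_0\in\mathcal P(X)$, and let $h$ be convex with a Lipschitz derivative on $[-2,2]$. The GAN objective

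$$\mathcal K(\mu,\varphi)=\int\varphi\,d\mu-\int h(\varphi)\,d\nu_0$$

satisfies Assumptions 6 and 7 on $\mathcal C(X)$. Indeed, its differentials are $\Phi=\varphi$ and $\Lambda=\mu-h'(\varphi)\nu_0$.

For a UDA example with nonbilinear coupling, fix a source distribution $\mu_s$ and a continuous feature map $f:X\to\mathbb R^b$ with $|f|\le1$. The predictor is $x\mapsto\psi f(x)$ and the critic is $w_\varphi(x)=f(x)^\top\varphi f(x)$, with both matrices spectrally normalized. Let $c_x$ be convex losses, continuous in $x$. Suppose their values, gradients and gradient Lipschitz constants are uniformly bounded on the Euclidean ball of radius $2$. Consider

$$\mathcal K(\psi,\mu,\varphi)=\int(2+w_\varphi)\,c_x(\psi f)\,d\mu_s+\int w_\varphi\,d\mu-\int h(w_\varphi)\,d\nu_0,$$

in which the critic also reweights the source risk. Assumption 6 holds because $2+w_\varphi\ge0$ on $\Omega$. The matrix differentials are integrals of scalar multiples of $\nabla c_x(\psi f)f^\top$ and $ff^\top$. Since $\|uv^\top\|_1=|u||v|$, Assumption 7 holds with $L$ independent of the matrix sizes.

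Furuya et al. use the constraint $S'=\{\mu\in\mathcal P(X):\mu\le\mu_u\}$. It satisfies Assumption 8 with $\mu_0=\mu_u/\mu_u(X)$ and $H=\max\{1,\log\mu_u(X)\}$.

### 6.3 Interpretations of the analysis

The four tractable norms in Corollary 13 correspond to weight clipping (Arjovsky et al., 2017), row normalization, column normalization and spectral normalization. Bounding the $\ell_\infty\to\ell_\infty$ norm also makes a layer Lipschitz, yet it admits no dimension-free deterministic rate. Thus the choice of norm matters beyond the Lipschitz continuity it provides.

Theorem 10 cannot be recovered by choosing inner products in the convex-concave theorem of Furuya et al. After $T$ steps their bound is at least $B\sqrt{C_s/T}$, where $B$ bounds the differentials and $C_s$ bounds squared distances from the starting point.

To see this, take $\mathcal K=\int\varphi\,d\mu$ on $d$ points, with $S'=\mathcal P(X)$ and $S_2=[-1,1]^d$. In any inner-product norm, a sign vector $\varepsilon$ has norm at most $\sqrt{C_s}$. The measure $\sum_j\varepsilon_j\delta_j$ has expected dual norm at most $B\sqrt d$. Their pairing equals $d$, so $B^2C_s\ge d$. Their bound therefore requires $\Omega(d)$ steps at fixed accuracy, whereas ours requires $\widetilde O(\log d)$.

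## 7 Conclusion

Smooth convex-concave problems under spectral normalization have polynomial query complexity independent of the dimension. A distribution variable contributes its entropy radius, and this contribution is necessary for deterministic methods.

We do not claim that the exponent $5$ or the logarithm in Theorem 5 is optimal. The results count queries, and the cost of the convex subproblems does depend on the dimension. They also require convexity and concavity, so they do not cover the training of hidden layers in general networks.

# Appendix

## A Proof of Lemma 3

(i) The inequality of Lust-Piquard and Pisier (1991), with the constant of Haagerup and Musat (2007), states that

$$\inf_{G_t=Y_t+Z_t}\Big\{\operatorname{tr}\Big(\sum_tY_t^*Y_t\Big)^{1/2}+\operatorname{tr}\Big(\sum_tZ_tZ_t^*\Big)^{1/2}\Big\}\le\sqrt3\,\mathbb E\Big\|\sum_t\varepsilon_tG_t\Big\|_1.$$

If $\sum_tW_t^2\preceq I$, the block row and block column formed by the $W_t$ are contractions. By trace duality, the left side is at least $\sigma(G)$.

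For the second inequality, (3) and the Cauchy–Schwarz inequality give

$$\mathbb E\Big\|\sum_t\xi_tG_t\Big\|_1\le\|P^{1/2}\|_F\;\mathbb E\Big\|P^{1/2}\sum_t\xi_tW_t\Big\|_F\le\operatorname{tr}P=\sigma(G).$$

(ii) The noncommutative Grothendieck inequality (Pisier, 1978; Haagerup, 1985) implies the following. For a bounded complex bilinear form $V$ on two C\*-algebras and self-adjoint $a_t,b_t$,

$$\Big|\sum_tV(a_t,b_t)\Big|\le2\|V\|\,\Big\|\sum_ta_t^2\Big\|^{1/2}\Big\|\sum_tb_t^2\Big\|^{1/2}.$$

Complexify the form $\langle a,Jb\rangle$ and precompose each argument with the contraction $a\mapsto(a+a^\top)/2$. This defines a form $V$ on full complex matrix algebras.

To bound its norm, multiply $a$ by a phase so that $V(a,b)$ is real. Then $V(a,b)=V(\operatorname{Re}a,\operatorname{Re}b)-V(\operatorname{Im}a,\operatorname{Im}b)$, with real and imaginary parts taken entrywise. These operations are contractions, so $\|V\|\le2L$. Apply the inequality with $a_t=W_t$ and $b_t=w_t$. ∎

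## B Proof of Theorem 5

Write $\sigma_t$, $P_t$ and $\Pi_t$ for the norm, multiplier and modulus of $(G_1,\dots,G_t)$, with $\sigma_0=0$. The key fact is that the modulus changes little when $\sigma_t$ changes little.

**Lemma 14.** For $0\le s\le t$ and $\ell\ge2$,

$$\operatorname{tr}\Big(\Pi_t-\big(1+\tfrac1\ell\big)\Pi_s\Big)_+\le\ell\,(\sigma_t-\sigma_s).$$

*Proof.* Let $G$ be any tuple, with associated $W,P,\Pi$. For $K\in\mathbb S^n$, write $KGK=(KG_jK)_j$. If $\sum_jV_j^2\preceq I$, then (3) gives

$$\begin{aligned}
\sum_j\langle KG_jK,V_j\rangle&=\sum_j\langle KW_jP^{1/2},V_jKP^{1/2}\rangle\\
&\le\frac12\operatorname{tr}\Big(K^2\sum_jW_jPW_j\Big)+\frac12\operatorname{tr}K^2P.
\end{aligned}$$

Therefore

$$\sigma(KGK)\le\operatorname{tr}\Pi K^2.\tag{4}$$

For a lower bound, put $K=I-Z$ and test against $W$. We have $\sum_jW_jG_j=\sum_jG_jW_j=\Pi$. Moreover, (4) gives $|\sum_j\langle ZG_jZ,W_j\rangle|\le\operatorname{tr}\Pi Z^2$. Hence

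$$\sigma(KGK)\ge\sigma(G)-2\operatorname{tr}\Pi Z-\operatorname{tr}\Pi Z^2.\tag{5}$$

Apply (5) to the first $s$ matrices and (4) to the first $t$. Since appending entries does not decrease $\sigma$,

$$\sigma_s-2\operatorname{tr}\Pi_sZ-\operatorname{tr}\Pi_sZ^2\le\sigma_t-2\operatorname{tr}\Pi_tZ+\operatorname{tr}\Pi_tZ^2.$$

Take $Z=\theta Q$, where $Q$ is an orthogonal projection and $\theta=2/(2\ell+1)$. Then $(2+\theta)/(2-\theta)=1+1/\ell$, and we obtain

$$\theta(2-\theta)\operatorname{tr}Q\Big(\Pi_t-\big(1+\tfrac1\ell\big)\Pi_s\Big)\le\sigma_t-\sigma_s.$$

Let $Q$ project onto the positive eigenspaces of the matrix in parentheses. The lemma follows because $\theta(2-\theta)=8\ell/(2\ell+1)^2\ge1/\ell$. ∎

*Proof of Theorem 5.* We first bound $D_t$ by dyadic chaining, as in the Rademacher–Menshov inequality. Put $\Delta_t=D_t-D_{t-1}\succeq0$. Then

$$\Pi_t\preceq(1+1/\ell)\Pi_{t^-}+\Delta_t.$$

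The chain $t,t^-,(t^-)^-,\dots$ reaches zero in at most $\ell$ steps. Thus $\Pi_t\preceq eD_t$, and so $P_t\preceq6D_t$.

The intervals $(t^-,t]$ with $t\le k$ have at most $\ell$ different lengths, and intervals of equal length are disjoint. Lemma 14 therefore gives

$$\operatorname{tr}D_k\le\ell\sum_{t=1}^k(\sigma_t-\sigma_{t^-})\le\ell^2\sigma_k.\tag{6}$$

Next, define the seminorm $\|Z\|_{(t)}^2=\frac2\ell\operatorname{tr}D_tZ^2$. Apply (2) to the first $t$ gradients. Take $(V_1,\dots,V_{t-1})$ to be a maximizer for the first $t-1$ gradients, and take $V_t=Z/(3\ell)$. This yields, for every $Z\in\mathbb S^n$,

$$\langle G_t,Z\rangle\le\frac1{6\ell}\operatorname{tr}P_tZ^2+3\ell(\sigma_t-\sigma_{t-1})\le\frac12\|Z\|_{(t)}^2+3\ell(\sigma_t-\sigma_{t-1}).\tag{7}$$

Optimality of $a_{t+1}$ gives the three-point inequality

$$\langle G_t,a_{t+1}-u\rangle\le\frac12\Big(\|a_t-u\|_{(t)}^2-\|a_{t+1}-u\|_{(t)}^2-\|a_t-a_{t+1}\|_{(t)}^2\Big).$$

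Add (7) with $Z=a_t-a_{t+1}$ and sum over $t$. Using $(a_t-u)^2\preceq4I$ and (6), we find

$$\sum_t\langle G_t,a_t-u\rangle\le\frac1\ell\sum_t\operatorname{tr}\Delta_t(a_t-u)^2+3\ell\sigma_k\le7\ell\sigma_k.$$

The second inequality of the theorem follows from Lemma 3(i) and $7\sqrt3<13$. ∎

## C Proof of Theorem 10

We need two lemmas. The first extends Lemma 3(ii) to Lipschitz maps that are almost affine on a given family of points.

**Lemma 15.** Let $\Gamma$ be an $L$-Lipschitz map from the ball of radius $2$ in $(\mathbb S^{n'},\|\cdot\|)$ to $(\mathbb S^n,\|\cdot\|_1)$. Let $\|\varphi_t\|\le1$ for $t=1,\dots,k$, and put $\Gamma_t=\Gamma(\varphi_t)$ and $\bar\Gamma=\frac1k\sum_t\Gamma_t$. Suppose that

$$\Big\|\Gamma\Big(\sum_tq_t\varphi_t\Big)-\sum_tq_t\Gamma_t\Big\|_1\le\eta$$

for every probability vector $q$ with $\max_tq_t\le2/k$. Then

$$\frac1k\,\sigma\big((\Gamma_t-\bar\Gamma)_t\big)\le\frac{14L}{\sqrt k}+11\eta.$$

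*Proof.* Mollification at radius $\zeta<1$ preserves the Lipschitz constant near the unit ball and changes values by at most $L\zeta$. Letting $\zeta\to0$ at the end, we may assume that $\Gamma$ is smooth there.

Let $F$ be the standard normal distribution function and $\bar\varphi=\frac1k\sum_t\varphi_t$. Put $\theta_t=F(\xi_t)$ and

$$\Psi(\xi)=\Gamma\Big(\bar\varphi+\frac1k\sum_t\theta_t(\varphi_t-\bar\varphi)\Big).$$

The argument of $\Gamma$ is a convex combination of the $\varphi_t$, with weights $(1+\theta_t-\frac1k\sum_s\theta_s)/k\in[0,2/k]$. Let $\xi'$ be an independent copy of $\xi$, and put $\theta'_t=F(\xi'_t)$. The hypothesis gives

$$\frac1k\,\mathbb E\Big\|\sum_t(\theta_t-\theta_t')(\Gamma_t-\bar\Gamma)\Big\|_1\le\mathbb E\|\Psi(\xi)-\Psi(\xi')\|_1+2\eta.\tag{8}$$

The variables $\theta_t-\theta'_t$ are independent and symmetric, with mean absolute value $1/3$. Apply Jensen's inequality conditionally on their signs, and then Lemma 3(i). The left side of (8) is at least $\sigma((\Gamma_t-\bar\Gamma)_t)/(3\sqrt3\,k)$.

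For the right side we use the rotation argument of Maurey and Pisier (Pisier, 1986). At every $\tau$, the vector $\xi\sin\tau+\xi'\cos\tau$ and its $\tau$-derivative are independent standard Gaussian vectors. Integrating over $[0,\pi/2]$ gives

$$\mathbb E\|\Psi(\xi)-\Psi(\xi')\|_1\le\frac\pi2\,\mathbb E\|D\Psi(\xi)\xi'\|_1.$$

For fixed $\xi$ we have $D\Psi(\xi)\xi'=\sum_t\xi'_tJw_t$, where $J$ is the derivative of $\Gamma$ at one point and $w_t=F'(\xi_t)(\varphi_t-\bar\varphi)/k$. Since

$$\sum_t(\varphi_t-\bar\varphi)^2=\sum_t\varphi_t^2-k\bar\varphi^2\preceq kI,$$

we have $\|\sum_tw_t^2\|\le1/(2\pi k)$. The two parts of Lemma 3 now give $\mathbb E\|D\Psi(\xi)\xi'\|_1\le4L/\sqrt{2\pi k}$.

The right side of (8) is thus at most $\sqrt{2\pi}\,L/\sqrt k+2\eta$. Finally, $3\sqrt{6\pi}<14$ and $6\sqrt3<11$. ∎

Define the convex function $g(z)=\max_{\varphi\in S_2}\mathcal K(z,\varphi)$, and put $\delta=8L/m$. Fix a phase $i$. Abbreviate $\gamma=\gamma_i$, $z=z^{i-1}$ and $\bar z=z^i=(\bar\psi,\bar\mu)$. The average regret of the phase is

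$$\rho=\sup_{u\in S_1\times S'}\frac1k\sum_t\langle(N_t,\Phi_t),v_t-u\rangle.$$

**Lemma 16.** For every $u\in S_1\times S'$,

$$g(\bar z)\le(1-\gamma)g(z)+\gamma\mathcal K(u,\varphi^i)+\gamma\rho+\delta.\tag{9}$$

Moreover,

$$\rho\le\frac{(210\ell+3\sqrt H)L}{\sqrt k}+24000\,\ell^2L\gamma+\frac\delta\gamma.\tag{10}$$

*Proof.* **Step 1: descent.** For an $L$-smooth concave function on a compact convex set of diameter $D$ in any norm, $m$ conditional gradient steps have error at most $2LD^2/(m+2)$ (Jaggi, 2013, Theorem 1). Hence $g(z_t)\le\mathcal K(z_t,\varphi_t)+\delta$.

By convexity of $g$ and the gradient inequality at $z_t$,

$$g(\bar z)\le\frac1k\sum_t\mathcal K\big((1-\gamma)z+\gamma u,\varphi_t\big)+\gamma\rho+\delta.\tag{11}$$

Assumption 6 turns this into (9). Now take $u=\frac1k\sum_tv_t$ in (11). The nonnegative numbers $e_t=g(\bar z)-\mathcal K(\bar z,\varphi_t)$ then satisfy

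$$\frac1k\sum_te_t\le\gamma\rho+\delta.\tag{12}$$

**Step 2: the gradient is almost affine in the best responses.** Let $\Gamma(\varphi)=N_{(\bar z,\varphi)}$. Take a probability vector $q$ with $q_t\le2/k$, and put $\varphi_q=\sum_tq_t\varphi_t\in S_2$. By (12),

$$\mathcal K(\bar z,\varphi_q)-\sum_tq_t\mathcal K(\bar z,\varphi_t)\le\sum_tq_te_t\le2(\gamma\rho+\delta).$$

Let $\|w\|\le1$ and $0<s\le1$, so that $\|\bar\psi+sw\|\le2$. Convexity, concavity and smoothness give, in this order,

$$\begin{aligned}
\sum_tq_t\big[\mathcal K(\bar z,\varphi_t)+s\langle\Gamma(\varphi_t),w\rangle\big]
&\le\sum_tq_t\mathcal K(\bar\psi+sw,\bar\mu,\varphi_t)\\
&\le\mathcal K(\bar\psi+sw,\bar\mu,\varphi_q)\\
&\le\mathcal K(\bar z,\varphi_q)+s\langle\Gamma(\varphi_q),w\rangle+\tfrac12Ls^2.
\end{aligned}$$

Taking the supremum over $w$ verifies the hypothesis of Lemma 15 with

$$\eta=\frac{2(\gamma\rho+\delta)}s+\frac{Ls}2.$$

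Since $\|z_t-\bar z\|\le2\gamma$, we have $\|N_t-\Gamma_t\|_1\le2L\gamma$. Write $N_t=(N_t-\Gamma_t)+(\Gamma_t-\bar\Gamma)+\bar\Gamma$. Lemma 15 and (1) imply

$$\frac1k\,\sigma(N_1,\dots,N_k)\le2L\gamma+\frac{15L}{\sqrt k}+11\eta.\tag{13}$$

**Step 3: regret of the distribution.** Put $\beta=\sqrt{H/k}/L$ and

$$U_t(\nu)=\beta\sum_{j\le t}\int\Phi_j\,d\nu+\mathrm{KL}(\nu|\mu_0).$$

Each $U_t$ attains its minimum on $S'$ by weak lower semicontinuity. Relative entropy is $1$-strongly convex in total variation by Pinsker's inequality. Thus $U_{t-1}(\nu)\ge U_{t-1}(\nu_t)+\frac12\|\nu-\nu_t\|^2$ on $S'$, and so

$$\min U_t\ge\min U_{t-1}+\beta\int\Phi_t\,d\nu_t-\tfrac12\beta^2L^2.$$

Sum over $t$ and use $\min U_0\ge0$ and Assumption 8. For every $\nu\in S'$,

$$\sum_t\int\Phi_t\,d(\nu_t-\nu)\le\frac H\beta+\frac{k\beta L^2}2=\frac32L\sqrt{Hk}.$$

**Step 4: closing the estimate.** Theorem 5, (13) and Step 3 give

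$$\rho\le\frac{(105\ell+\frac32\sqrt H)L}{\sqrt k}+14\ell L\gamma+\frac{154\ell(\gamma\rho+\delta)}s+\frac{77}2\ell Ls.$$

If $308\ell\gamma\le1$, choose $s=308\ell\gamma$. The third term becomes $\frac12(\rho+\delta/\gamma)$, and rearranging proves (10). Otherwise, (10) follows from the trivial bound $\rho\le4L<1232\ell L\gamma$. ∎

*Proof of Theorem 10.* (i) Let $A_i=i(i+1)/2$, so that $A_i\gamma_i=i$ and $A_i(1-\gamma_i)=A_{i-1}$. Multiply (9) by $A_i$ and sum over the phases. Concavity in the critic gives

$$\operatorname{Gap}(z^M,\hat\varphi)\le\frac1{A_M}\sum_{i=1}^Mi\Big(\rho_i+\frac\delta{\gamma_i}\Big).$$

We have $A_M^{-1}\sum_ii\gamma_i\le4/M$ and $1/\gamma_i\le M$. By (10), the gap is at most

$$L\left(\frac{210\ell+3\sqrt H}{\sqrt k}+\frac{96000\,\ell^2}M+\frac{16M}m\right).$$

(ii) Put $\kappa=L/\epsilon$ and $\lambda=\log(H\kappa)$. For a large absolute constant $C_1$, choose

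$$k=\lceil C_1H\kappa^2\lambda^2\rceil,\qquad M=\lceil C_1\kappa\ell^2\rceil,\qquad m=\lceil C_1\kappa M\rceil.$$

Then $\ell=O(\lambda\log C_1)$, so the bound in (i) is at most $\epsilon/2$. The number of queries is $O(H\kappa^5\lambda^6)$.

For general spectral spaces, choose contractions $r_j,\iota_j$ for $S_j$ as in Definition 1, with $\zeta=\epsilon/(8L)$. The function $\mathcal K'(a,\mu,b)=\mathcal K(\iota_1a,\mu,\iota_2b)$ satisfies the assumptions with the same constants. One query to $\mathcal K$ answers one query to $\mathcal K'$.

Run the method for $\mathcal K'$ on $r_1S_1\times S'\times r_2S_2$, and return any preimage of its output in $S_1\times S'\times S_2$. On the latter set,

$$|\mathcal K'(r_1\psi,\mu,r_2\varphi)-\mathcal K(\psi,\mu,\varphi)|\le2L\zeta.$$

Hence the gap increases by at most $4L\zeta=\epsilon/2$. ∎

## D Proof of Theorem 11

Pad the run with dummy queries and regard the output as query $T$. Denote the queries by $(\mu_t,y_t)$; those before the output may be infeasible. After query $t$ we choose a function $s_t$ on $X$ and a linear functional $u_t$ such that

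$$\int s_t\,d\mu_j=0,\qquad u_t(y_j)=0\qquad(j\le t).\tag{14}$$

With $s_0=1$, the final objective is

$$\mathcal K(\mu,y)=\sum_{t=1}^Tu_t(y)\int(s_{t-1}-s_t)\,d\mu.$$

We answer query $j$ using only the terms with $t\le j$. By (14), both factors of every later term vanish at $(\mu_j,y_j)$. The answers therefore agree with the values and differentials of $\mathcal K$.

**Choice of $s_t$.** Put $X_0=X$. Consider the functions $s:X_{t-1}\to[-R,1]$, extended by zero, that satisfy $\sum_xs(x)=0$ and $\int s\,d\mu_j=0$ for $j\le t$. They form a polytope containing zero. Let $s_t$ be a vertex, and put $X_t=\{s_t=1\}$.

At most $t+1$ coordinates of a vertex lie strictly between $-R$ and $1$. Since the coordinates sum to zero, at most $|X_{t-1}|/(R+1)$ of them equal $-R$. Hence

$$|X_t|\ge\frac R{R+1}|X_{t-1}|-(t+1),\qquad |X_T|\ge e^{-T/R}d-\frac{T(T+3)}2>0.$$

At each $x$, the sequence $s_0(x),s_1(x),\dots$ consists of ones, then at most one other value in $[-R,1]$, then zeros. Therefore

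$$\sum_t|s_{t-1}(x)-s_t(x)|\le2R+1,\tag{15}$$

and this sum vanishes on $X_T$.

**Choice of $u_t$.** In case (i), reserve disjoint blocks of $X$ of sizes $2,\dots,T+1$. Let $u_t$ be a signed measure of norm one, supported on the block of size $t+1$, that annihilates $y_1,\dots,y_t$. Choosing the sign of $u_t$ on each block gives $y^*\in Y$ with $u_t(y^*)=1$ for all $t$.

In case (ii), construct $u_t$ exactly as $s_t$, with $y_j$ in place of $\mu_j$. Then $\|u_t\|_\infty\le R$. A point mass $y^*$ in the last nested set satisfies $u_t(y^*)=1$ for all $t$.

In both cases, (15) gives the required bound on $\mathcal K$. For $x\in X_T$ we have

$$\mathcal K(\mu_T,y^*)=\int(s_0-s_T)\,d\mu_T=1,\qquad\mathcal K(\delta_x,y_T)=0.$$

Thus the output has gap at least $1$. ∎

## E Proofs in Section 6

### E.1 Proof of Proposition 12

For rectangular matrices, take $r(A)=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$ and let $\iota$ extract the upper right block. For products, place the images in diagonal blocks and recover each factor from its block.

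A compact subset of a Hilbert space is uniformly approximated by its projection onto a finite-dimensional subspace, and that subspace is isometric to a space of column matrices. Likewise, a compact set of compact operators is uniformly approximated by compressions to one finite-dimensional subspace.

For $\mathcal C(X;\mathbb R^{a\times b})$, choose a fine finite net $(x_j)$ and a continuous partition of unity $(\chi_j)$ subordinate to small balls around its points. The maps $\psi\mapsto(\psi(x_j))_j$ and $(A_j)_j\mapsto\sum_j\chi_jA_j$ are contractions. Compact sets are equicontinuous, so the composition approximates the identity uniformly on them. ∎

### E.2 Proof of Corollary 13

For $(p,q)=(1,\infty)$, $(1,2)$, $(2,\infty)$ and $(2,2)$, the norm is respectively the largest absolute entry, the largest Euclidean column norm, the largest Euclidean row norm and the operator norm. These spaces are spectral by Proposition 12, so Theorem 10 applies with $H=1$.

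If $q=1$, the matrices supported on the first column form an isometric copy of $\ell_1^a$, and extracting that column is a contraction. If $p=\infty$, the first row gives a copy of $\ell_1^b$ in the same way.

Let $S_1=S_2$ be the simplex in this copy, and compose the instances of Theorem 11(ii), with $R=1$, with the contraction. Assumptions 6 and 7 hold with $L=6$, and each query can be simulated by one query to the original instance. The number of queries needed for gap $1/2$ therefore tends to infinity with the matrix size. ∎
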